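# From Heuristic to Optimum: ES-Active Subspaces Suffice for Noisy Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in high dimension no algorithm for noisy blackbox optimization outperforms evolution strategies (ES) confined to the span of their own gradient estimates. Let $f$ be any function on $\mathbb R^d$ with bounded gradient and Hessian. It is presented in an unknown orientation and queried in the unit ball, with Gaussian noise of variance $\sigma^2\gg1/d$. Every adaptive algorithm making $T\sigma^2d^2$ queries is matched, to any fixed accuracy and within the same budget, by a method that computes a bounded number of antithetic ES gradients, each at a prescribed combination of the earlier ones. Neither convexity nor low-dimensional structure is assumed. Thus the information-theoretic optimum for each individual function, including its leading constant, is attained with $O(1)$ batches and $O(d)$ memory. As applications, we obtain exact optimal learning curves for all smooth functions with an active subspace of fixed dimension, and for a quadratic whose active subspace has dimension proportional to $d$.

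## 1 Introduction

Suppose that a reward $F:\mathbb R^d\to\mathbb R$ can be observed only through noisy evaluations, as when a policy is tested in a stochastic simulator. ES methods estimate the gradient of a Gaussian smoothing of $F$ from randomly perturbed queries [4, 5]. They are simple and parallel, but they compress each large batch of measurements into one vector. An algorithm that kept every measurement and chose each query by exact Bayesian planning might be expected to do much better.

Choromanski, Pacchiano, Parker-Holder and Tang [1], drawing on active subspaces [2] and guided ES [3], proposed to organize the search around a subspace learned from past gradient estimates. They call it the *ES-active subspace*. Their analysis takes such a subspace as given and bounds the variance of one estimator. It leaves open what is lost by summarizing the history in this way, and how close such a method can come to the best possible algorithm.

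We show that asymptotically nothing is lost. The result concerns budgets of order $\sigma^2d^2$, which are needed for constant accuracy even when $F$ is linear. At this scale, a suitably tuned ES method moving in the span of its past estimates is optimal among all algorithms, for every smooth function. That span has dimension independent of $d$, even if the function varies in all directions.

**Exact optimality versus minimax rates:** Most zeroth-order lower bounds construct hard members of a class and hold up to constant or logarithmic factors. See [10, 11] for noisy values and [12, 13] for exact values. The closest results for individual functions concern low-dimensional models. Rajaraman, Han, Jiao and Ramchandran [14] bound the learning trajectory of a ridge function between two different differential equations, up to logarithms, and [15] analyzes SGD in that model. Phase retrieval and structured polynomials are treated in [16, 17]. These works also cover budgets beyond $d^2$, which we do not. At the scale $d^2$, our theorem requires no structural model and loses no constant factor.

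**Zeroth-order versus first-order reductions:** Using a hidden rotation to restrict an algorithm to a span goes back to Nemirovski and Yudin [6]. Randomized and block Krylov versions appear in [7, 8]. Those arguments need fewer queries than dimensions, so that unexplored directions remain. Optimality results for message passing [9] assume a bounded number of iterations from the outset. Here the competitor makes far more than $d$ adaptive queries and can probe every direction many times. The bounded number of iterations is a conclusion.

## 2 Optimization in ES-Active Subspaces

### 2.1 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\mathcal N_d=\mathcal N(0,I_d/d)$.

The blackbox is $F(\theta)=f(O\theta)$, where $O$ is an unknown orthogonal matrix. A query $\theta\in\mathbb B$ returns $F(\theta)+\sigma\xi$, with a fresh $\xi\sim\mathcal N(0,1)$. An algorithm may be randomized and adaptive, may use unlimited computation, and may know everything except $O$.

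Its output $\hat\theta\in\mathbb B$ earns $\phi(O\hat\theta)$. The main case is $\phi=f$. The choice $\phi=-|\nabla f|$ measures stationarity. Define
$$\mathrm{OPT}(T)=\sup_{\text{algorithms}}\ \inf_O\ \mathbb E\,\phi(O\hat\theta),$$
where algorithms make at most $T\sigma^2d^2$ queries.

The gradient of the Gaussian smoothing of $f$ at radius $\rho$ is
$$G(x,\rho)=\mathbb E_{\zeta\sim\mathcal N_d}\nabla f(x+\rho\zeta).$$
For $\rho\in[0,1]$, let $[x]_\rho$ be the projection of $x$ onto the ball of radius $\sqrt{1-\rho^2}$.

### 2.2 Schedules and the exploration-exploitation trade-off

A *schedule* $S$ of length $\ell$ consists of durations $\tau_j\ge0$ and radii $\rho_j\in[0,1]$ for $j\le\ell$, together with real coefficients $\alpha_{ji}$ for $i<j\le\ell+1$. Its *cost* is $\sum_j\tau_j$. Put $\rho_{\ell+1}=0$. With independent $\zeta_j\sim\mathcal N_d$, define
$$c_j=\Big[\sum_{i<j}\alpha_{ji}b_i\Big]_{\rho_j},\qquad b_j=\sqrt{\tau_j}\,\rho_j\,G(c_j,\rho_j)+\zeta_j,\qquad \mathrm{val}(S)=\mathbb E\,\phi(c_{\ell+1}).\tag{1}$$

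The vector $b_j$ models an ES gradient rescaled to have noise of unit length. Each center $c_j$ lies in the span of the earlier estimates. The constraint $|c_j|^2+\rho_j^2\le1$ expresses the trade-off: length spent reaching an informative center is unavailable for sensing.

### 2.3 The Algorithm

> **Algorithm 1: ES in the span of past estimates**
>
> **Hyperparameters:** a schedule $S$. Put $a_d=1-d^{-1/4}$.
>
> **For** $j=1,\dots,\ell$:
> 1. Set $c_j=[\sum_{i<j}\alpha_{ji}b_i]_{\rho_j}$ and $n_j=\lfloor\tau_j\sigma^2d^2/2\rfloor$.
> 2. If $n_j=0$, draw $b_j\sim\mathcal N_d$.
> 3. Otherwise draw independent $\mathbf g_1,\dots,\mathbf g_{n_j}\sim\mathcal N_d$, observe $y_i^\pm$ at $[a_d(c_j\pm\rho_j\mathbf g_i)]_0$, and set
> $$b_j=\frac1{\sigma\sqrt{2n_j}}\sum_i(y_i^+-y_i^-)\,\mathbf g_i .$$
>
> **Output:** $\hat\theta=[\sum_{i\le\ell}\alpha_{\ell+1,i}b_i]_0$.

The algorithm uses at most $\ell$ batches and $O(\ell d)$ memory. Unlike the method of [1], it keeps the sensing directions isotropic and uses the learned subspace to place the centers.

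## 3 Theoretical Results

We assume the following throughout.

**Assumption 1.** $f\in C^2(\mathbb R^d)$, with $|\nabla f|\le L$ and $\|\nabla^2f\|\le L$.

**Assumption 2.** $\phi$ is $L$-Lipschitz on $\mathbb B$.

Both functions may depend arbitrarily on $d$. All limits are taken as $\min(d,\sigma^2d)\to\infty$. Proofs are in the Appendix.

**Lemma 3.1.** *For each fixed schedule $S$ of cost at most $T$, Algorithm 1 makes at most $T\sigma^2d^2$ queries, and $\mathbb E|\phi(O\hat\theta)-\mathrm{val}(S)|\to0$ uniformly in $f,\phi,O$.*

Our main result is the converse.

**Theorem 3.2.** *For all $L,T>0$ and $\epsilon\in(0,1)$, there are a number $d_0$ and a finite list $\mathcal S$ of schedules of cost at most $T$ with the following property. Suppose that $\min(d,\sigma^2d)\ge d_0$, that $f,\phi$ satisfy Assumptions 1 and 2, and that $O$ is Haar distributed. Then every algorithm making at most $T\sigma^2d^2$ queries satisfies*
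$$\mathbb P\Big(\phi(O\hat\theta)\le\max_{S\in\mathcal S}\mathrm{val}(S)+\epsilon\Big)\ge1-\epsilon .$$

The list does not depend on $d$, $\sigma$, $f$ or $\phi$. For a rotation-equivariant algorithm, the law of $O\hat\theta$ does not depend on $O$, so the bound holds in every fixed orientation.

**Corollary 3.3.** *Let $\mathcal S$ be as in Theorem 3.2, and let $\min(d,\sigma^2d)$ be large enough.*

1. *For some $S\in\mathcal S$, Algorithm 1 has expected payoff at least $\mathrm{OPT}(T)-(2L+2)\epsilon$ for every $O$.*
2. *When $\phi=f$, one algorithm that does not know $f$ attains the same guarantee with $(|\mathcal S|T+1)\sigma^2d^2$ queries.*
3. *Along any sequence of instances on which $\mathrm{val}(S)$ has a limit $\mathrm{val}_\infty(S)$ for every schedule,*
$$\mathrm{OPT}(T)\to\sup\{\mathrm{val}_\infty(S):\ \mathrm{cost}(S)\le T\}.$$

### 3.1 Every algorithm has an ES-active subspace

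The proof of Theorem 3.2 runs online PCA on the competitor's *queries*. This extracts boundedly many heavily used directions $e_1,e_2,\dots$. The remaining part of a typical query acts on $f$ like Gaussian smoothing.

Integration by parts on the orthogonal group then describes each new direction. Up to scaling, earlier directions and a small error, $Oe_k$ equals $\omega_k+\mu_k$. The $\omega_k$ are independent Gaussians, and the drifts approximately satisfy
$$\sum_{i\le k}\mu_i\mu_i^\top\preceq\sum_j\tau_j\rho_j^2\,G(c_j,\rho_j)G(c_j,\rho_j)^\top .$$
The right side is the active subspace matrix of the centers visited so far, weighted by the sensing effort spent at each. ES estimates can reproduce any drifts obeying these inequalities.

## 4 Exact Learning Curves

In this section $\phi=f$.

### 4.1 Active subspaces of fixed dimension

Let $f(x)=h(x_1,\dots,x_r)$, with $r$ and $h$ fixed. For an $r\times r$ matrix $J\succeq0$, put $q_J(z)=|z|^2+z^\top J^+z$ if $z\in\operatorname{range}J$, and $q_J(z)=\infty$ otherwise. Here $J^+$ is the pseudoinverse. Consider finite paths
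$$J_0=0,\qquad J_j=J_{j-1}+\tau_j\big(1-q_{J_{j-1}}(z_j)\big)\nabla h(z_j)\nabla h(z_j)^\top,\tag{2}$$
where $q_{J_{j-1}}(z_j)\le1$, $\tau_j\ge0$ and $\sum_j\tau_j\le T$.

**Theorem 4.1.** *$\mathrm{OPT}(T)$ converges to the supremum of $h(z)$ over all endpoints $J$ of paths (2) and all $z$ with $q_J(z)\le1$.*

Thus the entire state of an optimal algorithm reduces to a weighted gradient covariance matrix. The proof also shows that, asymptotically, the centers can be taken in the span of at most $r$ leading principal components of the past estimates $b_j$.

### 4.2 Active subspaces of proportional dimension

Let $\mathsf P$ be an orthogonal projection with $\operatorname{rank}(\mathsf P)/d\to\delta\in(0,1)$. Let $f(x)=\frac12|\mathsf Px|^2$ for $|x|\le2$, with a fixed smooth radial cutoff beyond.

**Theorem 4.2.** *Let $\lambda\ge1$ solve*
$$T=4\Big[\delta(\lambda-1)+(1-2\delta)\log\lambda-(1-\delta)\big(1-\tfrac1\lambda\big)\Big].$$
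*Then $\mathrm{OPT}(T)\to\dfrac{\delta\lambda}{2(\delta\lambda+1-\delta)}$. For $\delta=\frac12$, this limit is $\frac14\big(1+\sqrt{T/(T+8)}\big)$.*

The schedules that approach this limit spend half of each query's squared length on the center and half on sensing.

## 5 Conclusion

For smooth noisy problems on a ball at the scale $\sigma^2d^2$, a bounded number of ES gradients achieves everything that any algorithm can. Full adaptivity, extra memory and unlimited computation give no leading-order advantage.

The result is asymptotic, and our bounds on $d_0$ and on the size of $\mathcal S$ are very large. The best schedule depends on $f$, and we remove that dependence only at the price of a dimension-free factor. Nonsmooth objectives, noise of order $d^{-1/2}$ or smaller, and rapidly growing $T$ are not covered.

# APPENDIX

Constants $C$ depend only on $L,T,\epsilon$. In particular, they do not depend on the integer $m$ introduced below. Terms $o(1)$ tend to zero with $m$ fixed, uniformly in $f$, $\phi$ and the competing algorithm. Note that $|G|\le L$ and that $G$ is $L$-Lipschitz in each argument.

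We use two standard facts.

**Gaussian concentration.** An $a$-Lipschitz function of independent $\mathcal N_d$ vectors has variance at most $a^2/d$ and centered fourth moment $O(a^4/d^2)$.

**Transport on the sphere [18, 19].** Let $\upsilon$ be the uniform law on the unit sphere of $\mathbb R^p$, $p\ge3$, and let $q$ be a positive $C^1$ density with respect to $\upsilon$. The quadratic Wasserstein distance satisfies
$$\mathsf W_2^2(q\upsilon,\upsilon)\le(p-2)^{-2}\int|\nabla\log q|^2\,q\,d\upsilon.\tag{3}$$

## A Analysis of the Algorithm

**Proof of Lemma 3.1.** The query count is immediate. By equivariance we may take $O=I$. Consider a step with $\tau>0$, center $c$, radius $\rho$ and $n$ pairs. Put
$$\Delta(\mathbf g)=f([a_d(c+\rho\mathbf g)]_0)-f([a_d(c-\rho\mathbf g)]_0).$$
This function is odd and $2L$-Lipschitz, so $\mathbb E[\Delta^2|\mathbf g|^2]\le C/d$.

Since $|c|^2+\rho^2\le1$, both projections are inactive with probability $1-o(1)$, uniformly in $c$. Gaussian integration by parts gives
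$$d\,\mathbb E[\Delta(\mathbf g)\mathbf g]=\mathbb E\nabla\Delta=2\rho\,G(c,\rho)+o(1).$$
Hence the signal part of $b$ has mean $\sqrt\tau\rho\,G(c,\rho)+o(1)$ and total variance at most $C/(\sigma^2d)$.

The noise part is $n^{-1/2}\sum_i\xi_i'\mathbf g_i$, where $\xi'$ is a standard Gaussian vector in $\mathbb R^n$. It equals $(|\xi'|/\sqrt n)\zeta$, where $\zeta\sim\mathcal N_d$ is independent of all earlier steps.

Each step therefore agrees with (1) up to $o(1)$ in $L^2$. The recursion has fixed length and is Lipschitz, so the same holds for the output. Finally, $\phi(c_{\ell+1})$ in (1) has variance $O(1/d)$ by Gaussian concentration. ∎

## B Proof of Theorem 3.2

Condition on the competitor's random seed, so that it is deterministic. Add queries at the origin until it makes exactly $N=\lfloor T\sigma^2d^2\rfloor$ queries $\theta_t$, with answers $y_t$. Put
$$x_t=O\theta_t,\qquad g_t=\nabla f(x_t),\qquad \xi_t=\frac{y_t-f(x_t)}\sigma,$$
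$$W_t=\frac1{\sigma d}\sum_{s\le t}\xi_sg_sx_s^\top,\qquad\Sigma_t=W_t-W_t^\top .$$
Martingales and predictability refer to the filtration generated by $O,\xi_1,\dots,\xi_t$. Thus $\Sigma_t$ is a martingale with $\mathbb E\|\Sigma_N\|_F^2\le C$.

### B.1 The posterior of the rotation

For a fixed transcript, regard the quantities above as functions of $O$. The log-likelihood is $\Lambda_t(O)=-\frac12\sum_{s\le t}\xi_s^2$, up to a constant. For a skew matrix $A$, let $D_A$ denote differentiation along $O\mapsto e^{sA}O$ at $s=0$. If $A=aw^\top-wa^\top$, then
$$D_A\Lambda_t=\frac1\sigma\sum_{s\le t}\xi_s\,g_s^\top Ax_s=d\,a^\top\Sigma_tw.\tag{4}$$

Let $t$ be a stopping time of the transcript. A *disclosure* consists of the transcript up to $t$, followed by a bounded number of vectors $Ov$ or $O^\top v$, each $v$ being a function of what was disclosed before. Disclosures are only used for conditioning. The algorithm does not see them.

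A disclosure $\mathcal R$ determines the restriction of $O$ to a subspace $\mathcal K$ of bounded dimension. Given $\mathcal R$, the law of $O$ has density proportional to $e^{\Lambda_t}$ with respect to the invariant measure on orthogonal matrices with that restriction. Indeed, under Haar measure each disclosed vector leaves a uniform isometry between the remaining orthogonal complements, by invariance under the stabilizer (as in [20]). The transcript multiplies this measure by $e^{\Lambda_t}$.

**Lemma B.1.** *Let $v\in\mathcal K^\perp$ be a unit vector determined by $\mathcal R$, and let $Q$ project onto $(O\mathcal K)^\perp$. Then*
$$\mathsf W_2^2\big(\mathrm{Law}(Ov\mid\mathcal R),\mathcal N_d\big)\le C\,\mathbb E\big[|Q\Sigma_tOv|^2\mid\mathcal R\big]+o(1).$$

*Proof.* Let $q$ be the conditional density of $Ov$ on the unit sphere of $(O\mathcal K)^\perp$. It is proportional to the average of $e^{\Lambda_t}$ over the fibre $\{Ov=w\}$.

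For a tangent vector $a$ at $w$, take $A=aw^\top-wa^\top$. The rotation $e^{sA}$ maps this fibre, with its invariant measure, to the fibre over $e^{sA}w$. Differentiating and using (4) gives
$$\nabla\log q(w)=d\,\mathbb E[Q\Sigma_tw\mid\mathcal R,\ Ov=w].$$
Apply (3) and Jensen's inequality. The uniform law on a unit sphere of bounded codimension is within $o(1)$ of $\mathcal N_d$ in $\mathsf W_2$. ∎

### B.2 Online PCA of the queries

The construction and its two residual bounds follow [21, 22]. Let $1/\kappa$ be a fixed integer and put $K=\kappa N$. We may assume $K\ge1$.

Put $\Theta_t=\sum_{s\le t}\theta_s\theta_s^\top$ and $H_0=\{0\}$, and let $\Pi_t$ project onto $H_t^\perp$. At time $t$, define the residual $u_t=\Pi_{t-1}\theta_t$. If $\|\Pi_{t-1}\Theta_t\Pi_{t-1}\|>K$, obtain $H_t$ by adding a top unit eigenvector of this matrix to $H_{t-1}$. Otherwise let $H_t=H_{t-1}$.

Call the added vectors $e_1,\dots,e_{n-1}$ and their times $t_1<\dots<t_{n-1}$. Put $t_0=0$ and $t_n=N$. Choose a last unit vector $e_n\in H_N^\perp$, as a function of the transcript, so that $\hat\theta\in\operatorname{span}(e_1,\dots,e_n)$.

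**Lemma B.2.** *We have $n\le1+1/\kappa$ and*
$$\|\Pi_t\Theta_t\Pi_t\|\le K,\qquad\|\Pi_{t-1}\Theta_t\Pi_{t-1}\|\le2K,\qquad\Big\|\sum_tu_tu_t^\top\Big\|\le2K.\tag{5}$$
*For every integer $m\ge2$, some deterministic $\kappa\in\{m^{-2},m^{-4},\dots,m^{-2m}\}$ satisfies $\kappa\,\mathbb En\le5/m$.*

*Proof.* Adding $u_tu_t^\top$ to a positive semidefinite matrix of norm at most $K$ creates at most one eigenvalue above $K$. That eigenvalue is at most $K+1$. The first two bounds follow by induction.

Let $R=\sum_tu_tu_t^\top$. For $k<n$ and $v\perp e_1,\dots,e_{k-1}$, we have $e_k^\top Rv=e_k^\top\Theta_{t_k}v$. Therefore $R$ is block diagonal with respect to $e_1,\dots,e_{n-1},H_N^\perp$. Its first $n-1$ blocks lie in $(K,2K]$, and its last block is $\Pi_N\Theta_N\Pi_N$. This proves the third bound. Since $\operatorname{tr}R\le N$, it also bounds $n$.

Let $\mathrm{tail}(q)$ be the sum of all but the $q$ largest eigenvalues of $\Theta_N$. The block structure gives
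$$\operatorname{tr}R\ge(n-1)K+\mathrm{tail}(1/\kappa).$$
On the other hand, split $\operatorname{tr}R=\sum_t\langle u_t,\theta_t\rangle$ along the top $q$ eigenvectors of $\Theta_N$ and their complement. Cauchy–Schwarz gives
$$\operatorname{tr}R\le\sqrt{2qKN}+\tfrac12\operatorname{tr}R+\tfrac12\mathrm{tail}(q).$$
Consequently
$$(n-1)\kappa\le\frac{\mathrm{tail}(q)-\mathrm{tail}(1/\kappa)}N+3\sqrt{q\kappa}.$$
Take $1/\kappa=m^{2i}$ and $q=m^{2i-2}$, and average over $i=1,\dots,m$. The matrix $\Theta_N$ does not depend on $\kappa$, so the tails telescope and the average is at most $4/m$. Take expectations and use $\kappa\le1/m$. ∎

Fix this $\kappa$, and put $\gamma=m^{-1/2}$ and $v_t=Ou_t$. Since $v_t$ is predictable, conditional Jensen and (5) show that every square-integrable matrix martingale $M_t$ satisfies
$$\sum_t\mathbb E|M_{t-1}v_t|^2\le\sum_t\mathbb E|M_Nv_t|^2\le2K\,\mathbb E\|M_N\|_F^2.\tag{6}$$

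### B.3 Replacing gradients by smoothed gradients

Put $\chi_k=Oe_k$ and $X=[\chi_1,\dots,\chi_n]$. *Phase* $k$ consists of the times $t_{k-1}<t\le t_k$. Write $k(t)$ for the phase of $t$.

In phase $k$ we have $x_t=X\beta(t)+v_t$, where $\beta(t)$ is supported on the first $k-1$ coordinates and $|\beta(t)|^2+|u_t|^2\le1$. For each $k$, fix in advance a finite $\kappa$-net of
$$\{(\beta,\rho)\in\mathbb R^{k-1}\times[0,1]:\ |\beta|^2+\rho^2\le1\}.$$
Call its points $(\beta_j,\rho_j)$ the *cells* of phase $k$. Let $j(t)$ be a cell of phase $k(t)$ nearest to $(\beta(t),|u_t|)$. Define
$$\bar g_j=G(X\beta_j,\rho_j),\qquad\tilde g_t=g_t-\bar g_{j(t)}.$$

Let $\mathcal V_k$ be the span of $\chi_1,\dots,\chi_{k-1}$ and of all $\bar g_j$ from phases at most $k$. It is a function of $\chi_1,\dots,\chi_{k-1}$, and its dimension is bounded in terms of $m$. Let $Q_k$ project onto $\mathcal V_k^\perp$, and let $P_k$ project onto $\{\chi_1,\dots,\chi_{k-1}\}^\perp$.

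**Lemma B.3.** *We have*
$$\frac1N\sum_t\mathbb E|v_t-Q_{k(t)}v_t|^2\le C\kappa+o(1),\qquad\mathbb E\Big\|\frac1N\sum_t\tilde g_t\tilde g_t^\top\Big\|_F^2\le C\kappa+o(1).$$

*Proof.* Disclose the transcript up to $t-1$ and the vectors $\chi_i$ for $i<k(t)$. By Lemma B.1, $v_t$ can be coupled with $|u_t|\zeta$, where $\zeta\sim\mathcal N_d$ is independent of the disclosure, so that
$$\mathbb E\big|v_t-|u_t|\zeta\big|^2\le C\,\mathbb E|\Sigma_{t-1}v_t|^2+o(1).\tag{7}$$
The projection of $\zeta$ onto $\mathcal V_{k(t)}$ has second moment $o(1)$. Summing and applying (6) gives the first claim.

For the second claim we bound $\mathbb E\langle\tilde g_s,\tilde g_t\rangle^2$ for $s<t$. If $u_t=0$, then $|\tilde g_t|\le2L\kappa$, which suffices. Otherwise put
$$\hat u=u_t/|u_t|,\qquad\theta'=\theta_s-\langle\theta_s,\hat u\rangle\hat u,\qquad\psi=\nabla f(O\theta')-\bar g_{j(s)}.$$
Then $|\psi-\tilde g_s|\le L|\langle\theta_s,\hat u\rangle|$, and $\sum_{s<t}\langle\theta_s,\hat u\rangle^2\le K$ by (5).

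Disclose $O\theta'$ as well. This determines $\psi$, and (7) remains available because $u_t\perp\theta'$. The quantity $\langle\psi,\tilde g_t\rangle$ is now a $C$-Lipschitz function of $v_t$. With $|u_t|\zeta$ in place of $v_t$, it has mean $O(\kappa)$ by the definition of $G$, and variance $O(1/d)$. Hence
$$\sum_{s<t}\mathbb E\langle\tilde g_s,\tilde g_t\rangle^2\le CK+N\big(C\,\mathbb E|\Sigma_{t-1}v_t|^2+C\kappa^2+o(1)\big).$$
Sum over $t$ using (6). The terms with $s=t$ contribute $O(N)$. ∎

**Lemma B.4.** *Let $h_t$ be predictable vectors with $|h_t|\le2L$, and let $M_t=(\sigma d)^{-1}\sum_{s\le t}\xi_sh_sv_s^\top$. Then*
$$\mathbb E\max_t\Big\|M_tM_t^\top-\frac1{\sigma^2d^2}\sum_{s\le t}|v_s|^2h_sh_s^\top\Big\|_F^2\le C\kappa .$$

*Proof.* The matrix inside the norm is a martingale with increments
$$\frac{\xi_t}{\sigma d}\big(M_{t-1}v_th_t^\top+h_tv_t^\top M_{t-1}^\top\big)+\frac{\xi_t^2-1}{\sigma^2d^2}|v_t|^2h_th_t^\top .$$
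By (6), their second moments sum to at most $C(K+1)/N$. Apply Doob's inequality. ∎

Write $Z_t$ for $M_t$ when $h_t=\bar g_{j(t)}$, and $Y_t$ for $M_t$ when $h_t=\tilde g_t$. Define
$$w_k=Q_k\chi_k,\qquad\hat w_k=w_k/|w_k|,\qquad\mu_k=Z_{t_k}\hat w_k\in\mathcal V_k .$$
Almost surely $w_k\ne0$, because $\chi_k$ has a density on its sphere given the transcript up to $t_k$ and the earlier $\chi_i$. The $\hat w_k$ are orthonormal, since $\hat w_k\in\mathcal V_{k+1}\cap\mathcal V_k^\perp$. Sums over $k$ below run over $k\le n$.

Lemmas B.3 and B.4 give $\mathbb E\|Y_NY_N^\top\|_F^2\le C\kappa+o(1)$. The matrix $Y_N^\top Y_N$ has the same Frobenius norm. For any $B\succeq0$ we have $\sum_k\hat w_k^\top B\hat w_k\le\sqrt n\,\|B\|_F$. Cauchy–Schwarz and $\kappa\,\mathbb En\le5\gamma^2$ therefore yield
$$\mathbb E\sum_k\Big(|Y_{t_k}\hat w_k|^2+|Y_{t_k}^\top\hat w_k|^2+\frac1N\sum_t\langle\tilde g_t,\hat w_k\rangle^2\Big)\le C\gamma+o(1).\tag{8}$$
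Here we first bounded the terms with $Y_{t_k}$ by those with $Y_N$, using optional stopping and conditional Jensen. This is valid because $\hat w_k$ is measurable at time $t_k$.

For $t\le t_k$ we have $P_kx_t=P_kv_t$. Thus $W_{t_k}P_k=(Z_{t_k}+Y_{t_k})P_k$. Also $Z_{t_k}^\top\hat w_k=0$, since the columns of $Z_{t_k}$ lie in $\mathcal V_k$. By (8),
$$P_k\Sigma_{t_k}\hat w_k=P_k\mu_k+r_k,\qquad\mathbb E\sum_k|r_k|^2\le C\gamma+o(1).\tag{9}$$

### B.4 The law of a new direction

**Lemma B.5.** *On an enlarged probability space there are independent $\omega_1,\dots,\omega_{1+1/\kappa}\sim\mathcal N_d$ and vectors $r_k'$ such that*
$$\chi_k=|w_k|\,(\hat w_k+P_k\mu_k)+r_k',\qquad\mathbb E\sum_k\big(|r_k'|^2+|\hat w_k-\omega_k|^2\big)\le C\gamma+o(1).$$

*Proof.* **The component outside $\mathcal V_k$.** Let $\mathcal R_k$ disclose the transcript up to $t_k$, the vectors $\chi_i$ for $i<k$, and $O^\top\bar g_j$ for all cells of phases at most $k$. The known subspace is $\mathcal K=O^\top\mathcal V_k$.

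The vector $O^\top\hat w_k$ is the normalized projection of $e_k$ onto $\mathcal K^\perp$, so $\mathcal R_k$ determines it. By (9), $Q_k\Sigma_{t_k}\hat w_k=Q_kr_k$. Lemma B.1 thus couples $\hat w_k$ with a vector $\omega_k$ of conditional law $\mathcal N_d$, with conditional mean squared error at most $C\,\mathbb E[|r_k|^2\mid\mathcal R_k]+o(1)$.

Realize each coupling using $\mathcal R_k$, $\hat w_k$ and a fresh independent random variable. The disclosures increase with $k$, and $\mathcal R_k$ determines $\hat w_i$ for $i<k$. Hence $\omega_k$ has law $\mathcal N_d$ given the earlier $\omega_i$. For $k>n$, draw $\omega_k$ afresh.

**The component inside $\mathcal V_k$.** We use the integration by parts behind the van Trees inequality [23], along a vector field that depends on $O$. This time disclose only the transcript up to $t_k$ and $\chi_1,\dots,\chi_{k-1}$. These fix $e_k$ and $\mathcal V_k$. Write $\chi=Oe_k$, $w=Q_k\chi$ and $\Lambda=\Lambda_{t_k}$.

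Fix a unit vector $a$ in the range of $P_k-Q_k$ and an orthonormal basis $q_1,\dots,q_p$ of $\mathcal V_k^\perp$. The matrices $A_i=aq_i^\top-q_ia^\top$ generate rotations fixing the disclosed $\chi_i$, so these rotations preserve the invariant measure. Put
$$\mathcal D=\sum_i\langle q_i,\chi\rangle D_{A_i}.$$
This is differentiation with velocity $AO$, where $A=aw^\top-wa^\top$. Its divergence is $\sum_iD_{A_i}\langle q_i,\chi\rangle=-p\langle a,\chi\rangle$. By (4), the associated score is
$$U_a=\mathcal D\Lambda-p\langle a,\chi\rangle=d\,a^\top\Sigma_{t_k}w-p\langle a,\chi\rangle .$$
The integral of $D_{A_i}(\langle q_i,\chi\rangle U_ae^\Lambda)$ vanishes. Summing over $i$ gives $\mathbb EU_a^2=-\mathbb E\,\mathcal DU_a$, conditionally on the disclosure.

We have $\mathcal D\langle a,\chi\rangle=|w|^2$ and $\mathcal DA=-\langle a,\chi\rangle A$. With sums over $t\le t_k$, it follows that
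$$-\mathcal DU_a=\frac1{\sigma^2}\sum_t(g_t^\top Ax_t)^2+p|w|^2-\frac1\sigma\sum_t\xi_t\Big[(Ax_t)^\top\nabla^2f(x_t)Ax_t+g_t^\top\big(A^2-\langle a,\chi\rangle A\big)x_t\Big].$$
Since $\|A\|_F^2\le2$, the last sum is bounded in absolute value by a constant times
$$\Big\|\frac1\sigma\sum_{t\le t_k}\xi_t\,\nabla^2f(x_t)\otimes x_t\otimes x_t\Big\|_F+d\,\|W_{t_k}\|_F .$$
These are norms of stopped martingales, and $\|\nabla^2f\|_F^2\le L^2d$. Their unconditional expectations are $O(d^{3/2})$, which is $o(d^2)$. Also $p|w|^2\le d$.

Now sum over $a$ in an orthonormal basis of the range of $P_k-Q_k$. Because $w\perp\bar g_{j(t)}$,
$$\sum_a(g_t^\top Ax_t)^2\le2L^2\langle w,x_t\rangle^2+2\langle w,\tilde g_t\rangle^2 .$$
Moreover $\sum_{t\le t_k}\langle w,x_t\rangle^2\le2K$ by (5), since $O^\top w\perp e_1,\dots,e_{k-1}$.

Sum over $k$, take full expectations and divide by $d^2$. The number of pairs $(k,a)$ is bounded in terms of $m$, and $p/d\to1$. Using (8), we obtain
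$$\mathbb E\sum_k\big|(P_k-Q_k)(\chi_k-\Sigma_{t_k}w_k)\big|^2\le C\kappa\,\mathbb En+C\gamma+o(1)\le C\gamma+o(1).$$
Finally, $\chi_k=w_k+(P_k-Q_k)\chi_k$ and $Q_k\mu_k=0$. Substituting (9) finishes the proof. ∎

### B.5 Constructing the schedule

Put $\tau_j=\#\{t:j(t)=j\}/(\sigma^2d^2)$, so that $\sum_j\tau_j\le T$. Let $\Gamma$ have columns $\Gamma_j=\sqrt{\tau_j}\rho_j\bar g_j$. Let $J_k$ be the sum of $\Gamma_j\Gamma_j^\top$ over the cells of phases at most $k$.

**Step 1: bounding the drifts.** Define $Z_t'$ like $Z_t$, with $Q_{k(s)}v_s$ in place of $v_s$. Lemma B.3 and Doob's inequality give $\mathbb E\max_t\|Z_t-Z_t'\|_F^2\le C\kappa+o(1)$.

The vector $Q_{k(s)}\hat w_i$ equals $\hat w_i$ for $s\le t_i$ and vanishes for $s>t_i$. Hence $Z'_{t_k}\hat w_i=\mu_i$ for all $i\le k$. By orthonormality,
$$\sum_{i\le k}\mu_i\mu_i^\top\preceq Z'_{t_k}Z'^\top_{t_k}.$$
Lemma B.4 and the mesh of the net give $\mathbb E\max_k\|Z_{t_k}Z_{t_k}^\top-J_k\|^2\le C\kappa$. Furthermore $\|J_k\|\le L^2T$ and $\mathbb E\|Z_N'\|_F^2\le L^2T$.

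Fix $\eta>0$ and put $C_0=4L^2T/\epsilon$. Take $m$ large, and then $\min(d,\sigma^2d)$ large. By Markov's inequality and Lemma B.5, with probability at least $1-\epsilon/2$,
$$\begin{gathered}\sum_k\big(|r'_k|^2+|\hat w_k-\omega_k|^2\big)\le\eta^2,\qquad\sum_k|\mu_k|^2\le C_0,\\ \sum_{i\le k}\mu_i\mu_i^\top\preceq J_k+\eta^2I\quad\text{for all }k\le n.\end{gathered}\tag{10}$$
Steps 2–4 take place on this event, with $\eta$ small in terms of $L,T,\epsilon$. Let $\hat W$, $M$ and $\Omega$ be the matrices with columns $\hat w_k$, $\mu_k$ and $\omega_k$, for $k\le n$.

**Step 2: a bounded change of basis.** Lemma B.5 gives $1\le|w_k|(1+|\mu_k|)+\eta$, so $|w_k|\ge1/C$. It also shows that $\hat w_k+\mu_k+r_k'/|w_k|$ lies in $\operatorname{span}(\chi_1,\dots,\chi_k)$. Thus, for some upper triangular $R$,
$$\|XR-(\hat W+M)\|\le C\eta .$$

The matrix $\hat W^\top M$ is strictly upper triangular, since $\mu_k\in\mathcal V_k$. If $(I+\hat W^\top M)^\top y=z$, then
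$$y_k^2\le2z_k^2+2|\mu_k|^2\sum_{i<k}y_i^2 .$$
Iterating gives $|y|^2\le2e^{2C_0}|z|^2$, a form of Carleman's resolvent bound. Since $\hat W^\top(\hat W+M)=I+\hat W^\top M$, the least singular value of $\hat W+M$ is at least $1/C$. The columns of $X$ are orthonormal. For small $\eta$, therefore, $B=R^{-1}$ exists, is upper triangular, and satisfies $\|B\|\le C$.

**Step 3: expressing the drifts through available gradients.** We construct a matrix $A$, with rows indexed by cells and $n$ columns, such that
$$\|A\|\le1,\qquad A_{jk}=0\ \text{ if cell }j\text{ has phase}>k,\qquad\|M-\Gamma A\|\le\eta.\tag{11}$$
This is a finite case of interpolation in nest algebras [24], and we give the direct argument.

Put $\Gamma'=[\Gamma,\ \eta I_d,\ 0_{d\times n}]$. Let $\mathcal C_k$ be the coordinate subspace corresponding to the cells of phases at most $k$, the whole second block, and the first $k$ zero columns.

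Suppose that orthonormal vectors $a_i\in\mathcal C_i$ with $\Gamma'a_i=\mu_i$ have been chosen for $i<k$. Let $P$ project onto their orthogonal complement in $\mathcal C_k$. By (10),
$$\Gamma'P\Gamma'^\top=J_k+\eta^2I-\sum_{i<k}\mu_i\mu_i^\top\succeq\mu_k\mu_k^\top .$$
So the equation $\Gamma'a=\mu_k$ has a least-norm solution in the range of $P$, of norm at most one. Add a multiple of the coordinate vector of the $k$-th zero column to obtain a unit vector $a_k$. The first block of $[a_1,\dots,a_n]$ satisfies (11).

Combining (10), (11) and Step 2,
$$\|X-(\Omega+\Gamma A)B\|\le C\eta.\tag{12}$$

**Step 4: removing the errors.** Write $O\hat\theta=X\beta$, where $|\beta|\le1$. Collect the parameters as $\pi=(\kappa,n,(\sqrt{\tau_j})_j,A,B,\beta)$. Given only $\pi$ and $\Omega$, define
$$\tilde X=(\Omega+\tilde\Gamma A)B,\qquad\tilde\Gamma_j=\sqrt{\tau_j}\rho_j\,G([\tilde X\beta_j]_{\rho_j},\rho_j),\qquad\Phi(\pi,\Omega)=\phi([\tilde X\beta]_0).\tag{13}$$
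This is a valid recursion. Column $k$ of $\tilde X$ uses only cells of phases at most $k$, and those cells use only earlier columns.

Let $E_k$ be the operator norm of the first $k$ columns of $X-\tilde X$, with $E_0=0$. Let $T_i$ be the sum of $\tau_j$ over phase $i$. Since $[X\beta_j]_{\rho_j}=X\beta_j$, a cell of phase $i$ satisfies $|\Gamma_j-\tilde\Gamma_j|\le L\sqrt{\tau_j}E_{i-1}$. By (12),
$$E_k^2\le C\eta^2+C\sum_{i\le k}T_iE_{i-1}^2 .$$
As $\sum_iT_i\le T$, the discrete Gronwall inequality gives $E_n\le C\eta$. The constant does not depend on $m$. We may therefore choose $\eta$, before $m$, so that on the event (10)
$$\phi(O\hat\theta)\le\Phi(\pi,\Omega)+\epsilon/2.\tag{14}$$

**Step 5: deterministic parameters.** The parameters obey $\sum_j\tau_j\le T$, the first two conditions of (11), $|\beta|\le1$, and the conditions on $B$ from Step 2. These constraints define a finite union of compact sets that depends only on $L,T,\epsilon$.

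Every fixed $\pi$ in this set describes a schedule $S_\pi$ of cost at most $T$. Begin with $n$ steps of duration zero, and collect their vectors in a matrix $b^0$. Then perform one step for each cell, in order of phase, and collect the estimates in a matrix $b$. For cell $j$ use duration $\tau_j$, radius $\rho_j$ and center $[\tilde X\beta_j]_{\rho_j}$, where
$$\tilde X=\big(b^0(I-A^\top A)^{1/2}+bA\big)B .$$
Output $[\tilde X\beta]_0$. By the zero patterns of $A$ and $B$, each center uses only earlier estimates. In (1), the noise part of the matrix in parentheses has independent $\mathcal N_d$ columns, because $(I-A^\top A)+A^\top A=I$. This recursion therefore has the law of (13), and $\mathrm{val}(S_\pi)=\mathbb E\,\Phi(\pi,\Omega)$.

The parameter $\pi$ produced by the competitor is random and may depend on $\Omega$. To handle this, note that the matrix of all the $\omega_k$ has norm at most 2 with probability $1-o(1)$. On that event, $\Phi$ is Lipschitz in the continuous coordinates of $\pi$, with a constant independent of $d,f,\phi$. Choose a finite net of the parameter set fine enough to approximate $\Phi$ within $\epsilon/4$. Let $\mathcal S$ be the corresponding list of schedules.

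For each net point, $\Phi$ is Lipschitz in $\Omega$, again with a constant independent of $d,f,\phi$. By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$\sup_\pi\Phi(\pi,\Omega)\le\max_{S\in\mathcal S}\mathrm{val}(S)+\epsilon/2 .$$
Together with (14), this proves Theorem 3.2. ∎

## C Proofs of the Consequences

**Proof of Corollary 3.3.** The oscillation of $\phi$ on $\mathbb B$ is at most $2L$. Averaging over Haar $O$ and applying Theorem 3.2 gives
$$\mathrm{OPT}(T)\le\max_{S\in\mathcal S}\mathrm{val}(S)+(2L+1)\epsilon.$$
Lemma 3.1 gives part 1. It also gives $\mathrm{OPT}(T)\ge\mathrm{val}(S)-o(1)$ for every fixed schedule of cost at most $T$. Part 3 follows because $\mathcal S$ is finite and $\epsilon$ is arbitrary.

For part 2, run every schedule in $\mathcal S$, evaluate each output $\lceil\sigma^2d\rceil$ times, and return the output with the best average. Each average has noise variance at most $1/d$. ∎

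**Proof of Theorem 4.1.** Fix a schedule. The $\zeta_j$ are asymptotically orthonormal and orthogonal to the first $r$ coordinates. Also $G(x,\rho)=\nabla f(x)+o(1)$ uniformly.

By induction, all Gram matrices in (1) converge in probability, and the active part of $b_j$ converges to a deterministic vector $\Gamma_j\in\mathbb R^r$. A center or output with coefficients $\alpha$, after projection, has limiting active part $z=\Gamma\alpha$ and limiting squared norm $|z|^2+|\alpha|^2$.

With $J=\Gamma\Gamma^\top$, the minimum of this squared norm for a given $z$ is $q_J(z)$. A step at $z$ adds $\tau\rho^2\nabla h(z)\nabla h(z)^\top$ to $J$, where $\rho^2\le1-q_J(z)$, and equality can be attained. Hence every path (2), with every admissible final $z$, is realized by a schedule.

Conversely, $q_J(z)$ decreases as $J$ increases. Thus, by induction, the path (2) that uses the points $z_j$ and durations of a given schedule dominates that schedule's matrices. Corollary 3.3(3) proves the theorem.

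For the remark on principal components, the Gram matrix of the $b_j$ tends to $I+\Gamma^\top\Gamma$. The minimizing $\alpha$ lies in the range of $\Gamma^\top$, which is spanned by the at most $r$ eigenvectors with eigenvalue above one. ∎

**Proof of Theorem 4.2.** For $|c|^2+\rho^2\le1$ we have $G(c,\rho)=\mathsf Pc+o(1)$. Let $\zeta$ be the matrix of the noise vectors drawn so far. By induction, there is a deterministic upper triangular matrix $R$ with unit diagonal such that, in probability,
$$\sum_i\alpha_ib_i=\mathsf P\zeta R\alpha+(I-\mathsf P)\zeta\alpha+o(1).$$
The squared norms of the two terms tend to $\delta|R\alpha|^2$ and $(1-\delta)|\alpha|^2$. With $\lambda=\|R\|^2$, the best available output therefore has limiting value $\delta\lambda/(2(\delta\lambda+1-\delta))$.

The first center is zero, so the first step gives $\lambda=1$ and may be taken at zero cost. A later step whose center $c$ has coefficients $\alpha$ appends the column $(\nu,1)$ to $R$, where $\nu=\sqrt\tau\rho R\alpha$. In the limit, $|c|^2\ge(\delta+\frac{1-\delta}\lambda)|R\alpha|^2$ and $\rho^2|c|^2\le\frac14$. Hence
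$$\tau\ge4\Big(\delta+\frac{1-\delta}\lambda\Big)|\nu|^2 .$$

The new matrix $R'$ satisfies
$$R'R'^\top\preceq\begin{pmatrix}\lambda I+\nu\nu^\top&\nu\\ \nu^\top&1\end{pmatrix}.$$
The top eigenvalue $s$ of the right side solves $(s-\lambda)(1-1/s)=|\nu|^2$. Thus $\lambda'=\|R'\|^2\ge\lambda$ obeys
$$\tau\ge4\Big(\delta+\frac{1-\delta}\lambda\Big)\Big(1-\frac1{\lambda'}\Big)(\lambda'-\lambda)\ge4\int_\lambda^{\lambda'}\Big(\delta+\frac{1-\delta}s\Big)\Big(1-\frac1s\Big)ds .$$

The first inequality is an equality when $\alpha$ is a top right singular vector of $R$ and $|c|^2=\rho^2=\frac12$. Taking many short steps of this kind gives Riemann sums for the integral. The infimal cost of reaching $\lambda$ is therefore four times the integral from $1$ to $\lambda$, which is the expression in the theorem. Apply Corollary 3.3(3). ∎
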